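\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\hel}{\mathsf{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}
\newcommand{\inn}[1]{\langle #1\rangle}
\newcommand{\hatl}{\widehat{\ell}}
\newcommand{\Full}{\mathfrak{F}}
\newcommand{\Band}{\mathfrak{B}}
\allowdisplaybreaks

\title{Adversarial MDPs with Adversarial Transitions:\\ State-Free Regret via Sampled Entropy}
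\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the transition is fixed, policy optimization competes with every Markov policy at a cost that does not depend on the number of states. When an opponent can also change the transition, existing bounds against the best policy pay for the size of the policy class, and hence for the number of states. We determine when this cost is avoidable, in the standard model where the opponent's policy is revealed after each episode. Our tool is a new regularizer, the \emph{sampled entropy}: the joint entropy of a random policy's actions at a few random states. For every set of allowed next-state distributions, we characterize the minimax regret up to factors of the horizon and logarithms, both under full information and under bandit feedback with linear losses. We also obtain $\otil(\sqrt T)$ regret over $T$ episodes with adversarial losses, bandit feedback, an adaptive opponent, and an unknown transition from a finite class. In low-rank general-sum Markov games, this bounds the regret of every player against all Markov policies, with no dependence on the number of states or on the other players' action sets. Finally, using locally decodable codes, we show that a bounded distribution mismatch coefficient is not enough for such a guarantee.
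\end{abstract}

\section{Introduction}

Policy optimization has an advantage over methods that search a policy class. It competes with all Markov policies, yet its regret need not grow with the number of states \citep{evendar2009}. \citet{luo2021} showed that, with suitable bonuses, this survives adversarial losses, bandit feedback and an unknown linear transition. Later work improved their rate to $\sqrt T$ \citep{liu2024}, recently in polynomial time \citep{liuweizhou2026,kulkarni2026,levy2026}.

These results need the transition to be the same in every episode. That fails as soon as a second agent is present, because the learner's transition then changes with the other agent's policy. For this problem, existing algorithms run exponential weights over a policy class $\Pi$ and pay $\sqrt{T\ln|\Pi|}$, or its analogue for covering numbers \citep{abbasi2013,liu2022,zhan2023}. For the class of all Markov policies, $\ln|\Pi|$ is linear in the number of states. Linear structure does not obviously help, since the best response to a sequence of opponents need not be greedy for any linear function. To our knowledge, no bound independent of the number of states was known, even for a known transition of rank two and full information.

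We show that the number of states can be replaced by the mass $C$ of any measure that dominates the next-state distributions. A transition of rank $k$ has $C\le k$. The algorithm is follow-the-regularized-leader with a regularizer that looks at about $C$ random states per layer (Section~\ref{sec:entropy}). With horizon $H$, action set $A$, and episode losses in $[0,1]$, the results are as follows.

\begin{itemize}[leftmargin=1em]
\item First, with full information, we give a formula for the minimax regret over all games whose next-state distributions lie in a given set $\calD$. It holds for every $\calD$, up to a factor $\order(H\sqrt{\ln|A|})$. So the multi-step problem is essentially no harder than the problem with one transition. (Section~\ref{sec:full})

\item Second, we allow bandit feedback, adversarial losses that are linear in $d$ features, and an unknown transition from a finite class $\calP$. Against an adaptive opponent who uses Markov policies, we obtain regret
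\[
\otil\Big(\sqrt{dT(CH+\ln|\calP|)}+H\sqrt{C|A|T\ln|\calP|}\Big)
\]
with high probability. No reachability or exploratory assumption is made. For a known transition this is $\otil(\sqrt{dCHT})$, which is optimal up to logarithms. We also characterize the bandit regret for every $\calD$. The two characterizations differ: some $\calD$ has rate $\sqrt T$ with full information and $T^{2/3}$ with bandit feedback. (Section~\ref{sec:bandit})

\item Finally, we show that two familiar features of the fixed-transition theory do not carry over. A small distribution mismatch coefficient still allows regret that is nearly as large as the tabular bound. Also, the term $\ln|\calP|$ is necessary even for linear transitions with known features. (Section~\ref{sec:limits})
\end{itemize}

The guarantees are statistical. Our algorithms solve a convex program over distributions on policies, and do not run in polynomial time. With changing transitions, even the tabular problem is as hard as agnostically learning parities \citep{abbasi2013}.

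\paragraph{Related work.}
The closest works are those of \citet{abbasi2013}, who reveal the adversarial transition after each round, \citet{liu2022}, who reveal the opponent's policy in an unknown tabular game, and \citet{zhan2023}, who add function approximation for a policy class with a small cover. If the opponent's policy is hidden, regret against the best policy is exponential in $H$ \citep{tian2021,liu2022}, and one must use a weaker benchmark \citep{tian2021,liuluo2026}.

Domination is known in reinforcement learning as pushforward concentrability or coverability \citep{xie2021,amortila2024}. In online prediction it is known as smoothness, and is analyzed by rejection sampling \citep{haghtalab2021,block2022,block2023}. Replacing a state space by a random sample is a classical idea in planning \citep{rust1997,kearns1999,broadie2004}. Our two sampling schemes are versions of correlated sampling \citep{holenstein2007} and of the random grid of \citet{rust1997}. What is new is to use such a scheme to define a regularizer on whole policies.

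Several other ingredients are borrowed. The bonus that moves estimation error from the comparator to the learner follows \citet{luo2021}. The likelihood term follows optimistic posterior sampling \citep{agarwal2022}, and its analysis uses a coverage argument in the style of \citet{xie2023}. A link between uniform convergence and locally decodable codes appears in \citet{briet2017}.

\section{Problem Setting}\label{sec:setting}

The state space $X$ is finite but arbitrarily large. It has layers $X_0=\{x_0\},X_1,\dots,X_{H-1}$, with $H\ge2$. In state $x_h$, the learner takes an action $a_h\in A$ and the adversary takes an action $u_h\in U$. Both sets are finite, and $|A|\ge 2$. Write $z_h=(x_h,a_h,u_h)$. The next state is drawn from $P(\cdot|z_h)$, and a trajectory is $\omega=(z_0,\dots,z_{H-1})$.

The learner uses deterministic Markov policies $\pi$ from a class $\Pi\subseteq A^X$. Unless stated otherwise, $\Pi=A^X$. Randomized Markov policies are mixtures of these, so they give the same benchmark. The adversary's policy $\nu$ may be randomized and may depend on the history. The law of the trajectory is
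\begin{equation}\label{eq:law}
q^{P,\pi,\nu}(\omega)=\prod_{h=0}^{H-1}\one[a_h=\pi(x_h)]\,\nu(u_h|z_0,\dots,z_{h-1},x_h)\prod_{h=0}^{H-2}P(x_{h+1}|z_h).
\end{equation}

There are $T\ge2$ episodes. In episode $t$, the learner draws $\pi_t\in\Pi$. The adversary, who knows the past but not this draw, picks a policy $\nu_t$ and a loss function $\ell_t$ from trajectories to $[0,1]$. A trajectory $\omega_t\sim q^{P,\pi_t,\nu_t}$ is generated. The learner then observes $\omega_t$, $\nu_t$, and either the function $\ell_t$ (\emph{full information}) or only the number $\ell_t(\omega_t)$ (\emph{bandit feedback}). With $V_t(\pi)=\sum_\omega q^{P,\pi,\nu_t}(\omega)\ell_t(\omega)$, the regret is
\[
\Reg=\sum_{t=1}^TV_t(\pi_t)-\min_{\pi\in\Pi}\sum_{t=1}^TV_t(\pi).
\]

Taking $|U|=1$ gives the usual adversarial MDP. Letting $u$ specify a next-state distribution for each action gives adversarial transitions that are revealed afterwards. Letting $u$ be the joint action of the other players gives a Markov game.

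Revealing $\nu_t$ is necessary for a state-free bound. To see this, let $H=2$, let $x_1$ be uniform, let the adversary use one fixed random map $X_1\to\{\pm1\}$, and let the loss be $\one[a_1\neq u_1]$. If the map is hidden, regret grows linearly until half of the states have been seen.

\paragraph{Domination.}
For a finite set $\calD$ of distributions on a finite set $S$, and $\epsilon\in[0,1]$, define
\[
C_\epsilon(\calD)=\min\Big\{\|m\|_1:\ m\in\R_{\ge0}^S,\ \ \textstyle\sum_{x}(p(x)-m(x))_+\le\epsilon\ \text{ for all }p\in\calD\Big\}.
\]
We call $P$ \emph{$(C,\epsilon)$-dominated} if, in every layer, the set of next-state distributions has $C_\epsilon\le C$.

If these distributions span a space of dimension $k$, then $P$ is $(k,0)$-dominated. Indeed, choose $k$ of them that form a basis of maximum volume. By Cramer's rule, every other one has coefficients in $[-1,1]$, so the sum of the basis dominates it \citep{awerbuch2008}. This covers linear, low-rank and block models. Transitions with density at most $C$ with respect to a common distribution are $(C,0)$-dominated, whatever their rank.

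A \emph{$\calD$-game} is one in which $X_1,\dots,X_{H-1}$ are copies of $S$ and every $P(\cdot|z)$ belongs to $\calD$.

\paragraph{Other notations.}
We write $\inn{w,f}=\sum_\omega w(\omega)f(\omega)$ and $\hel^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. Shannon entropy is $\Ent$ and total variation distance is $\TV$. The expectation $\E_t$ is conditional on the past and on $(\nu_t,\ell_t)$. The largest number of distinct restrictions of $\Pi$ to a set of at most $n$ states is $\Pi[n]\le|A|^n$. The notation $\otil$ hides logarithms of $T$, $H$, $|A|$ and the inverse failure probability. It never hides $|X|$ or $|U|$.

\section{Sampled Entropy}\label{sec:entropy}

For additive losses and Markov opponents, the performance difference lemma writes the regret against $\pi^\star$ as
\[
\sum_t\sum_x q_t^\star(x)\big(Q_t(x,\pi_t(x))-Q_t(x,\pi^\star(x))\big).
\]
Here $Q_t$ is the learner's $Q$-function, and $q_t^\star(x)$ is the probability that $\pi^\star$ visits $x$ in episode $t$. If the transition is fixed, $q_t^\star(x)$ comes out of the sum over $t$, and each state can learn on its own. This is the starting point of \citet{luo2021}. If the transition changes, the weight varies with $t$ in a way that depends on what $\pi^\star$ does in all earlier layers. Low regret in each state then says little about the sum.

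We therefore treat the actions at different states jointly, but only a few states at a time.

\begin{definition}
A \emph{sampling scheme} for $P$, of size $N$ and deficit $\gamma$, is a finitely supported random variable $Y=(Y_1,\dots,Y_{H-1})$ with independent components. The component $Y_h$ consists of at most $N$ states of $X_h$ and, for each $z\in X_{h-1}\times A\times U$, a nonnegative vector $K_Y(\cdot|z)$ supported on those states. We require
\[
\E_Y K_Y(x|z)\le P(x|z)\quad\text{for all }x,\qquad\qquad \textstyle\sum_x\E_YK_Y(x|z)\ge1-\gamma.
\]
\end{definition}

Let $w^{Y,\pi,\nu}$ be Eq.~\eqref{eq:law} with $K_Y$ in place of $P$. It depends on $\pi$ only through $\pi|_Y$, the restriction of $\pi$ to $x_0$ and the sampled states. There are at most $NH$ such states. So for $\xi=(Y,\pi|_Y)$ we may write $w_t^\xi=w^{Y,\pi,\nu_t}$. Since the layers are independent,
\begin{equation}\label{eq:rep}
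\E_Y\,w^{Y,\pi,\nu}\le q^{P,\pi,\nu}\ \text{ pointwise},\qquad\qquad \big\|\E_Y\,w^{Y,\pi,\nu}\big\|_1\ge1-H\gamma .
\end{equation}
Thus the game is nearly an average of small tabular games, and the averaging distribution does not depend on the adversary.

\begin{lemma}\label{lem:scheme}
Let $P$ be $(C,\epsilon)$-dominated with $C\ge1$ and $\epsilon\le\frac12$. Then $P$ has a scheme of size $N=\lceil2C\ln(HT)\rceil$ and deficit $\epsilon+\frac1{HT}$ in which every $w^{Y,\pi,\nu}$ has mass at most one.
\end{lemma}

One could draw $Y$ once and learn in the small game, but a policy learned there says nothing about the other states. Instead, we keep a distribution $p$ over whole policies and regularize it in all the small games at once. The \emph{sampled entropy} of $p$ is
\[
\Psi(p)=\Ent\big(\pi|_Y\ \big|\ Y\big)\in\big[0,\ln\Pi[NH]\big],\qquad \text{where }\pi\sim p\text{ is independent of }Y.
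\]
If a sample were a single state, $\Psi$ would be a weighted sum of per-state entropies, as in policy optimization. If it contained all states, $\Psi$ would be the regularizer of exponential weights over $\Pi$. Write $\E_p$ for the expectation over $\xi=(Y,\pi|_Y)$, and $\E_\pi$ when $p$ is a point mass.

\begin{lemma}\label{lem:key}
Let $g_1,\dots,g_T$ be functions of $\xi$ with $\eta g_t\ge-1$, and let $p_t$ minimize $\sum_{\tau<t}\E_p\,g_\tau-\Psi(p)/\eta$ over $p\in\Delta(\Pi)$. Then for all $\pi\in\Pi$,
\[
\sum_{t=1}^T\big(\E_{p_t}g_t-\E_\pi g_t\big)\le\frac{\ln\Pi[NH]}{\eta}+\eta\sum_{t=1}^T\E_{p_t}g_t^2 .
\]
\end{lemma}

The learner never draws $Y$; it is only a variable of integration. The same averaging replaces the union bound over policies, which we need because the best policy in hindsight is random.

\begin{lemma}\label{lem:union}
Suppose that for each $\xi$, $Z(\xi)$ is a random variable with $\E e^{Z(\xi)}\le1$. Then with probability at least $1-\delta$, every $\pi\in\Pi$ satisfies $\E_\pi Z\le\ln\Pi[NH]+\ln\frac1\delta$.
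\end{lemma}

As a first consequence, training on few random environments cannot overfit, whatever Markov policy is used.

\begin{corollary}\label{cor:gen}
In the setting of Lemma~\ref{lem:scheme}, let the pairs $(\nu_t,\ell_t)$ be i.i.d. With probability at least $1-\delta$, all $\pi\in A^X$ satisfy
\[
\Big|\frac1T\sum_tV_t(\pi)-\E V_1(\pi)\Big|\le\sqrt{\frac{NH\ln|A|+\ln(2/\delta)}{2T}}+H\epsilon+\frac1T .
\]
\end{corollary}

The proofs for this section are in Appendix~\ref{app:entropy}.

\section{The Full-Information Case}\label{sec:full}

In this section $P$ is known and the losses are arbitrary. A condition weaker than domination then suffices. With the convention $0/0=0$, define
\[
\Full_T(\calD)=\min_{m\in\R^S_{\ge0}}\Big\{\|m\|_1+T\max_{p\in\calD}\sum_x\frac{p(x)^2}{p(x)+m(x)}\Big\}.
\]
For example, if $\sum_xp(x)^2/\mu(x)\le C$ for some distribution $\mu$ and all $p\in\calD$, then taking $m=\sqrt{CT}\mu$ gives $\Full_T(\calD)\le2\sqrt{CT}$.

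\paragraph{Algorithm design.}
Let $m$ attain the minimum, let $c=\|m\|_1$, and let $\epsilon$ be the inner maximum, so that $\Full_T(\calD)=c+\epsilon T$. In each layer, let $Y_h$ consist of $N=\lceil Hc\epsilon\rceil$ independent states $y_1,\dots,y_N$ with law $m/c$. Set
\begin{equation}\label{eq:grid}
K_Y(x|z)=\frac1N\sum_{i=1}^N\one[y_i=x]\,\frac{c\,P(x|z)}{P(x|z)+m(x)} .
\end{equation}
The learner draws $\pi_t$ from the distribution $p_t$ of Lemma~\ref{lem:key}, with $g_t(\xi)=\inn{w_t^\xi,\ell_t}$.

\paragraph{Regret guarantee.}
The resulting bound is tight for every $\calD$, up to its first factor.

\begin{theorem}\label{thm:full}
In every $\calD$-game, this algorithm with a suitable $\eta$ has $\E[\Reg]=\order\big(H\sqrt{\ln|A|}\,\Full_T(\calD)\big)$. Conversely, there is a $\calD$-game with $H=|A|=2$ and an oblivious adversary against which every learner has $\E[\Reg]\ge\Full_T(\calD)/7$.
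\end{theorem}

The weights in Eq.~\eqref{eq:grid} multiply across layers, which could make the variance exponential in $H$. Averaging over $N\ge Hc\epsilon$ states prevents this, since each layer then raises the second moment by a factor of at most $1+\frac1H$. See Appendix~\ref{app:full}.

\section{The Bandit Case with Unknown Transition}\label{sec:bandit}

With bandit feedback, the losses must have some structure, or nothing can be inferred about unvisited states.

\begin{assumption}[Linear losses]\label{as:loss}
There is a known map $\phi$ from trajectories to $\R^d$ such that each $\ell_t$ has the form $\ell_t(\omega)=\phi(\omega)^\top\theta_t$.
\end{assumption}

Per-step losses that are linear in $d_0$ features satisfy this with $d=d_0H$. We need no norm bounds, and the learner sees only the total loss of the episode.

\begin{assumption}[Model class]\label{as:model}
The learner knows a finite class $\calP$ containing $P$. Every model $M\in\calP$ is $(C,\epsilon)$-dominated, where $C\ge1$ and $\epsilon\le\frac12$. The dominating measures may depend on $M$.
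\end{assumption}

The cost of learning the model is governed by a number $\kappa$. It may be set to any of the following values that applies:
\begin{equation}\label{eq:kappa}
\kappa=\begin{cases}
0&\text{if }\calP=\{P\},\\
C|A|&\text{if every }\nu_t\text{ is Markov},\\
k&\text{if every }M\in\calP\text{ has the form }M(x'|z)=\varphi(z)^\top\mu_M(x')\text{ for a common }\varphi(z)\in\R^k,\\
C|A||U|&\text{always.}
\end{cases}
\end{equation}

\begin{algorithm}[t]
\caption{Follow-the-Regularized-Leader with Sampled Entropy (Bandit Case)}\label{alg:main}
\textbf{Parameters:} $N=\lceil2C\ln(HT)\rceil$, \ $D=\ln|\calP|+\ln\Pi[NH]$, \ $\iota=\ln\frac4\delta$, \ $\beta=\min\big\{1,\sqrt{(D+\iota)/(dT)}\big\}$,\\
$\eta=\beta/5$, \ $\lambda_0=H\sqrt{\kappa T/(\ln|\calP|+\iota)}$, \ $\lambda=100/\beta+2\lambda_0$.

\smallskip
\textbf{for} $t=1,\dots,T$:

\smallskip
\textbf{Step 1: Compute and execute a policy.} Let
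\begin{equation}\label{eq:ftrl}
p_t\in\mathop{\mathrm{argmin}}_{p\in\Delta(\calP\times\Pi)}\ \sum_{\tau<t}\E_p\big[g_\tau(\xi)+\lambda c_\tau(M)\big]-\frac{\Psi(p)}\eta-\lambda\,\Ent_p(M).
\end{equation}
Draw $\pi_t$ from the policy marginal of $p_t$ and execute it. Observe $\omega_t$, $\ell_t(\omega_t)$ and $\nu_t$.

\smallskip
\textbf{Step 2: Construct the bonus.} Let $\widetilde q_t=\E\,q^{M,\pi,\nu_t}$, where $M$ and $\pi$ are drawn \emph{independently} from the two marginals of $p_t$. Let $\Sigma_t=\sum_\omega\widetilde q_t(\omega)\phi(\omega)\phi(\omega)^\top$. Set $\sigma_t^2(\omega)=\phi(\omega)^\top\Sigma_t^\dagger\phi(\omega)$ if $\phi(\omega)$ is in the range of $\Sigma_t$, and $\sigma_t^2(\omega)=\infty$ otherwise. Define
\[
b_t(\omega)=\min\{1,\beta\sigma_t^2(\omega)\}.
\]

\textbf{Step 3: Construct the loss estimator.} With $\mathrm{clip}$ denoting projection onto $[-1/\beta,1/\beta]$, define
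\[
\hatl_t(\omega)=\one[\beta\sigma_t^2(\omega)\le1]\cdot\mathrm{clip}\big(\phi(\omega)^\top\Sigma_t^\dagger\phi(\omega_t)\,\ell_t(\omega_t)\big).
\]

\textbf{Step 4: Score policies and models.} Set
\[
g_t(\xi)=\inn{w_t^\xi,\hatl_t-4b_t},\qquad c_t(M)=-\tfrac12\textstyle\sum_{h=0}^{H-2}\ln M(x_{t,h+1}|z_{t,h}).
\]
\end{algorithm}

\paragraph{Algorithm design.}
Algorithm~\ref{alg:main} keeps a distribution $p$ over pairs $(M,\pi)$. Each model has its own scheme from Lemma~\ref{lem:scheme}. Given $(M,\pi)\sim p$, let $Y$ follow the scheme of $M$, and extend the earlier definitions by
\[
\xi=(M,Y,\pi|_Y),\qquad\qquad\Psi(p)=\Ent(M)+\Ent\big(\pi|_Y\ \big|\ M,Y\big)\in[0,D].
\]
A pair is scored by the loss of its policy in its own model, which makes the algorithm optimistic. The term $c_t$ penalizes models that predict poorly. A model with $c_t(M)=\infty$ receives no mass afterwards.

The estimator $\hatl_t$ is the usual one for linear bandits, with two changes. The unknown covariance matrix is replaced by its forecast under $\widetilde q_t$, and large values are clipped. Clipping destroys linearity, which is harmless here because the update accepts arbitrary functions of the trajectory. The bonus $b_t$ pays for the bias and variance of $\hatl_t$ along the comparator's trajectories, and its mean under $\widetilde q_t$ is at most $\beta d$.

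\paragraph{Regret guarantee.}
The following is our main theorem. It is proved in Appendix~\ref{app:bandit}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:loss} and~\ref{as:model}, for any $\Pi\subseteq A^X$ and any adaptive adversary, Algorithm~\ref{alg:main} ensures with probability at least $1-\delta$ that
\[
\Reg=\order\Big(\sqrt{dT\big(\ln\Pi[NH]+\ln\tfrac{4|\calP|}\delta\big)}+H\sqrt{\kappa T\ln\tfrac{4|\calP|}{\delta}}+\epsilon HT\Big).
\]
For the class of all Markov policies, $\ln\Pi[NH]=\order\big(CH\ln|A|\ln(HT)\big)$.
\end{theorem}

When several players run the algorithm with independent randomness, each of them faces an adaptive adversary with Markov policies. Taking $C=k$, $\epsilon=0$ and $\kappa=k|A|$ gives the following.

\begin{corollary}\label{cor:games}
Consider a general-sum Markov game with any number of players. Suppose its transition lies in a known finite class $\calP$ of rank-$k$ models, whose features may differ, and that each player's adversarial losses satisfy Assumption~\ref{as:loss}. Let every player run Algorithm~\ref{alg:main} and reveal her policy after each episode. Then a player with action set $A$ has, with probability at least $1-\delta$, regret
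\[
\otil\Big(\sqrt{dT(kH+\ln|\calP|)}+H\sqrt{k|A|T\ln(2|\calP|)}\Big)
\]
against all of her Markov policies.
\end{corollary}

For a known transition, the trade-off between $C$ and $\epsilon$ in Theorem~\ref{thm:main} is the right one for every $\calD$. Define
\[
\Band_{d,T}(\calD)=\min_{\epsilon\in[0,1]}\Big\{\epsilon T+\sqrt{d\,C_\epsilon(\calD)\,T}\Big\}.
\]

\begin{theorem}\label{thm:char}
Suppose that $P$ is known, the feedback is bandit, and Assumption~\ref{as:loss} holds with $d\ge2$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item In every $\calD$-game, $\E[\Reg]=\otil(H\,\Band_{d,T}(\calD))$ is achievable.
\item There is a $\calD$-game with $H=2$ and $|A|=d$, and an oblivious adversary, against which every learner has $\E[\Reg]\ge\Band_{d,T}(\calD)/92$.
\item For every integer $C\geq 1$ and $T\ge dCH$, there is a $(C,0)$-dominated game with $|A|=d$, and an oblivious adversary, against which every learner has $\E[\Reg]=\Omega(\sqrt{dCHT})$.
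\end{enumerate}
\end{theorem}

In particular, a collection of sets $\calD$ admits a common sublinear regret bound if and only if $C_\epsilon(\calD)$ is bounded over the collection for each $\epsilon>0$.

The two kinds of feedback lead to different rates. Let $T=K^3$, and let $\calD$ contain, for each $i\in\{1,\dots,K^2\}$, the distribution with mass $1-\frac1K$ on state $0$ and mass $\frac1K$ on state $i$. Taking $m(0)=\sqrt T$ and $m(i)=\sqrt T/K^2$ gives $\Full_T(\calD)\le4\sqrt T$. On the other hand, $C_\epsilon(\calD)\ge K/2$ whenever $\epsilon\le\frac1{2K}$, so $\Band_{d,T}(\calD)\ge T^{2/3}/2$.

\section{Two Limits of State-Free Learning}\label{sec:limits}

Analyses of policy optimization often assume a bounded distribution mismatch coefficient. This asks that the state distribution of each \emph{policy} be dominated, which is weaker than asking it of each \emph{transition}. With changing transitions, the weaker assumption gives almost no improvement over the tabular bound $\sqrt{|X|T\ln|A|}$.

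\begin{theorem}\label{thm:code}
For every $\alpha\in(0,1)$ there are games with arbitrarily large $|X|$ and $H=|A|\le(\ln|X|)^{\order(1/\alpha)}$, and oblivious adversaries, with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item In every episode, every policy visits each $x\in X_h$ with probability at most $H/|X_h|$.
\item With $P$ known and full information, every learner has $\E[\Reg]\ge\frac15\min\big\{T,\sqrt{|X|^{1-\alpha}T}\big\}$.
\end{enumerate}
\end{theorem}

In the construction, a Markov policy stores a Reed--Muller codeword, and an episode runs the local decoder at a position chosen by the adversary. Each query of the decoder is uniformly distributed, which gives (a). The decoded symbols can be set independently, which gives (b).

Next, linear MDPs with a fixed transition can be learned with no model class \citep{luo2021,liu2024}. Against an opponent, a learner who plays Markov policies cannot do this.

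\begin{theorem}\label{thm:model}
For all $1\le n\le T$ there is a class $\calP$ of $2^n$ transitions with $H=|A|=|U|=2$, all linear in the same known two-dimensional features, with the following property. For a fixed known loss and an oblivious adversary, every learner has $\E[\Reg]\ge\sqrt{nT}/12$ for some $P\in\calP$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:limits}.

\section{Conclusions and Future Directions}

Competing with all Markov policies at a state-free cost does not require a fixed transition. It requires that the next-state distributions be approximately dominated, and in the worst case over games this is also necessary. Three questions remain. The first is the exact dependence on $H$ for a general set $\calD$, and on $\kappa$ for an unknown transition. The second is whether sampled entropy can be optimized efficiently given an offline optimization oracle. The third is whether a learner who observes the opponent's actions during the episode, and uses history-dependent policies, can do without the model class. Theorem~\ref{thm:model} does not cover such a learner.

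\newpage
\appendix
\noindent{\LARGE\textbf{Appendix}}

\section{Auxiliary Lemmas}

We use the following standard facts without further comment.
\begin{itemize}[leftmargin=1em]
\item $\hel$ is a metric, $\TV\le\hel$, and $\hel^2$ is jointly convex and does not increase under marginalization.
\item $e^y\le1+y+y^2$ for $y\le\frac32$.
\item If $\E_te^{Z_t}\le1$ for all $t$, then $\E e^{\sum_tZ_t}\le1$, so $\sum_tZ_t\le\ln\frac1\delta$ with probability at least $1-\delta$.
\item (Gibbs) $-\inn{p,f}-\KL(p\|q)\le\ln\inn{q,e^{-f}}$ for distributions $p,q$.
\item (Khintchine) $\E|\sum_ts_tv_t|\ge\|v\|_2/\sqrt3$ for independent uniform signs $s_t$.
\end{itemize}

\begin{lemma}\label{lem:change}
Let $p,q$ be distributions and $\hel=\hel(p,q)$. Then $|\inn{q-p,f}|\le2\hel\sqrt{\inn{p,f^2}}+\hel^2\|f\|_\infty$. If $f\ge0$, then also $\inn{q,f}\le2\inn{p,f}+2\hel^2\|f\|_\infty$.
\end{lemma}
\begin{proof}
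Let $r=|\sqrt q-\sqrt p|$. The first claim follows from $|q-p|\le2r\sqrt p+r^2$ and Cauchy--Schwarz. The second follows from $q\le2p+2r^2$.
\end{proof}

\section{Proofs Omitted in Section~\ref{sec:entropy}}\label{app:entropy}

\begin{proof}[Proof of Lemma~\ref{lem:scheme}]
Fix a layer and its dominating measure $m$, enlarged so that $\|m\|_1=C$. Draw $N$ independent points $(y_i,l_i)$ uniformly from $\{(y,l):0\le l<m(y)\}$. Say that $z$ accepts point $i$ if $l_i<P(y_i|z)$. Let $r(z)=\sum_x\min\{P(x|z),m(x)\}\in[1-\epsilon,1]$. Define $K_Y(\cdot|z)$ to put mass $r(z)$ on the state of the first accepted point, and to be zero if no point is accepted. The sampled states and the kernel take finitely many values. Each $K_Y(\cdot|z)$ has mass at most one, and hence so does $w^{Y,\pi,\nu}$.

A point is accepted with probability $r(z)/C$, and the state of an accepted point has law $\min\{P(\cdot|z),m\}/r(z)$. Therefore
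\[
\E_YK_Y(x|z)=\big(1-(1-r(z)/C)^N\big)\min\{P(x|z),m(x)\}\le P(x|z).
\]
Since $r(z)\ge\frac12$, we have $(1-r(z)/C)^N\le e^{-N/(2C)}\le\frac1{HT}$. This gives the deficit.
\end{proof}

We prove Lemma~\ref{lem:key} in a form that includes the models of Section~\ref{sec:bandit}.

\begin{lemma}\label{lem:general}
Let $g_t$ be real-valued, and let $c_t$ take values in $(-\infty,\infty]$ with $c_t(P)=0$. Let $p_t$ be given by Eq.~\eqref{eq:ftrl}. Then for every $\pi\in\Pi$,
\[
-\sum_t\E_{(P,\pi)}g_t\le\frac D\eta+\lambda\ln|\calP|+\frac1\eta\sum_t\ln\E_{p_t}e^{-\eta g_t}+\lambda\sum_t\ln\E_{p_t}e^{-c_t}.
\]
\end{lemma}
\begin{proof}
Let $F_t(p)=\Psi(p)/\eta+\lambda\Ent_p(M)-\sum_{\tau\le t}\E_p[g_\tau+\lambda c_\tau]$, so that $p_t$ maximizes $F_{t-1}$. Write $p^\xi$ and $p^M$ for the laws of $\xi$ and $M$ under $p$. Both are linear in $p$. Moreover $\Psi(p)=\Ent(p^\xi)-\Ent(Y|M)$, and the last term is linear in $p$.

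Fix $p$ with $F_{t-1}(p)>-\infty$, and let $\bar p=(1-s)p_t+sp$ for $s\in(0,1)$. Any mixture $\bar q=(1-s)q'+sq$ satisfies
\[
\Ent(\bar q)=(1-s)\Ent(q')+s\Ent(q)+(1-s)\KL(q'\|\bar q)+s\KL(q\|\bar q).
\]
Applying this to both entropies gives
\[
0\ge\frac{F_{t-1}(\bar p)-F_{t-1}(p_t)}s\ge F_{t-1}(p)-F_{t-1}(p_t)+\frac1\eta\KL(p^\xi\|\bar p^\xi)+\lambda\KL(p^M\|\bar p^M).
\]
Let $s\to0$. By lower semicontinuity of $\KL$, the right side remains nonpositive with $p_t$ in place of $\bar p$. Hence
\[
F_t(p)\le F_{t-1}(p_t)+\Big(-\E_pg_t-\frac1\eta\KL(p^\xi\|p_t^\xi)\Big)+\lambda\Big(-\E_pc_t-\KL(p^M\|p_t^M)\Big).
\]
By the Gibbs inequality,
\[
\max F_t\le\max F_{t-1}+\frac1\eta\ln\E_{p_t}e^{-\eta g_t}+\lambda\ln\E_{p_t}e^{-c_t}.
\]
Sum over $t$, and use $\max F_0\le D/\eta+\lambda\ln|\calP|$ and $\max F_T\ge-\sum_t\E_{(P,\pi)}g_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Take $\calP=\{P\}$ in Lemma~\ref{lem:general}. When $\eta g_t\ge-1$, we have $\frac1\eta\ln\E_{p_t}e^{-\eta g_t}\le\E_{p_t}[-g_t+\eta g_t^2]$.
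\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:union}]
Let $W=\E_Y\sum_{\mathbf a}e^{Z(Y,\mathbf a)}$, where $\mathbf a$ ranges over the restrictions of $\Pi$ to $Y$. Then $\E W\le\Pi[NH]$, so $W\le\Pi[NH]/\delta$ with probability at least $1-\delta$. For every $\pi$, Jensen's inequality gives $\E_\pi Z\le\ln\E_\pi e^Z\le\ln W$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gen}]
Let $G_t(\xi)=\inn{w_t^\xi,\ell_t}\in[0,1]$. By Hoeffding's lemma, for any $s>0$ and either sign, Lemma~\ref{lem:union} applies to
\[
Z(\xi)=\pm s\sum_t\big(G_t(\xi)-\E G_t(\xi)\big)-s^2T/8 .
\]
Use failure probability $\delta/2$ for each sign and optimize $s$. Finally, Eq.~\eqref{eq:rep} gives $0\le V_t(\pi)-\E_\pi G_t\le H\epsilon+\frac1T$.
\end{proof}

\section{Details Omitted in Section~\ref{sec:full}}\label{app:full}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
\emph{Upper bound.} If $c=0$, then $\Full_T(\calD)=T$ and there is nothing to prove. Otherwise, write $p=P(\cdot|z)$. Eq.~\eqref{eq:grid} gives $\E_YK_Y(\cdot|z)=\frac{pm}{p+m}=p-\frac{p^2}{p+m}$, so it defines a scheme of deficit $\epsilon$.

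Fix $\pi$ and $\nu$. Let $w_h(z)$ be the total weight under $K_Y$ of the partial trajectories that end with $z_h=z$, and let $W_h=\sum_zw_h(z)$. Then $W_0=1$, and $W_{H-1}$ is the mass of $w^{Y,\pi,\nu}$. Given $Y_1,\dots,Y_h$, the variable $W_{h+1}$ is an average of $N$ independent copies of
\[
f(y)=\sum_zw_h(z)\frac{cP(y|z)}{P(y|z)+m(y)},\qquad y\sim m/c.
\]
We have $\E f\le W_h$. By Cauchy--Schwarz,
\[
\E f^2\le W_h\sum_zw_h(z)\sum_y\frac{c\,m(y)P(y|z)^2}{(P(y|z)+m(y))^2}\le W_h^2\,c\epsilon .
\]
Thus $\E[W_{h+1}^2\,|\,Y_1,\dots,Y_h]\le(1+c\epsilon/N)W_h^2\le(1+\frac1H)W_h^2$, and $\E W_{H-1}^2\le e$.

Since $0\le g_t\le W_{H-1}$, it follows that $\E_{p_t}g_t^2\le e$. Lemma~\ref{lem:key} with the best $\eta$, together with Eq.~\eqref{eq:rep}, gives
\[
\E[\Reg]\le2\sqrt{eT(H^2c\epsilon+H)\ln|A|}+H\epsilon T .
\]
Here $\sqrt{c\epsilon T}\le\Full_T(\calD)/2$ and $\epsilon T\le\Full_T(\calD)$. Also $\epsilon\ge\frac1{1+c}$ by Cauchy--Schwarz, so $\Full_T(\calD)\ge2\sqrt T-1\ge\sqrt T$. The bound follows.

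\emph{Lower bound.} The objective in $\Full_T$ is convex and continuous in $m$, and we may restrict to $\|m\|_1\le T$. By the minimax theorem, there is a distribution $\varrho$ on $\calD$ with
\[
\Full_T(\calD)=\min_m\sum_x\Big(m(x)+T\,\E_{p\sim\varrho}\frac{p(x)^2}{p(x)+m(x)}\Big).
\]
Let $A=\{\pm1\}$ and $U=\calD$, and draw $x_1$ from the distribution $u_0$. In episode $t$, the adversary plays an independent $p^{(t)}\sim\varrho$ and uses the loss $(1-s_ta_1)/2$, where $s_t$ is an independent uniform sign.

Every learner has expected total loss $T/2$. The best policy has total loss $\frac T2-\frac12\sum_x|\sum_ts_tp^{(t)}(x)|$. Let $R(x)=\sqrt{\sum_tp^{(t)}(x)^2}$ and $m(x)=\E R(x)$. By Khintchine's inequality, $\E[\Reg]\ge\|m\|_1/(2\sqrt3)$.

Let $R_t(x)$ be $R(x)$ with the $t$-th term left out. It is independent of $p^{(t)}$, its mean is at most $m(x)$, and $R(x)\le p^{(t)}(x)+R_t(x)$. By Jensen's inequality,
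\[
m(x)=\sum_t\E\frac{p^{(t)}(x)^2}{R(x)}\ge\sum_t\E\frac{p^{(t)}(x)^2}{p^{(t)}(x)+R_t(x)}\ge T\,\E_{p\sim\varrho}\frac{p(x)^2}{p(x)+m(x)} .
\]
Hence $\Full_T(\calD)\le2\|m\|_1$, and $\E[\Reg]\ge\Full_T(\calD)/(4\sqrt3)\ge\Full_T(\calD)/7$.
\end{proof}

\section{Details Omitted in Section~\ref{sec:bandit}}\label{app:bandit}

Write $q_t^{M,\pi}=q^{M,\pi,\nu_t}$. Let $q_t=\E_{\pi\sim p_t}q_t^{P,\pi}$, which is the law of $\omega_t$ under $\E_t$. We use two measures of model error:
\[
\rho_t=\E_{M\sim p_t}\E_{\pi\sim p_t}\hel^2\big(q_t^{M,\pi},q_t^{P,\pi}\big),\qquad\qquad v_t=\E_{(M,\pi)\sim p_t}\TV\big(q_t^{M,\pi},q_t^{P,\pi}\big).
\]
In $\rho_t$ the model and the policy are independent, and this is the quantity that the data control. In $v_t$ they are drawn together, and this is the quantity that the regret pays for. By convexity, $\hel^2(\widetilde q_t,q_t)\le\rho_t$.

\begin{lemma}\label{lem:decouple}
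With $\kappa$ as in Eq.~\eqref{eq:kappa}, $v_t\le2H\sqrt{\kappa\rho_t}+H\epsilon$.
\end{lemma}
\begin{proof}
If $\calP=\{P\}$, then $v_t=0$. Otherwise, let $\Delta_M(z)=\TV(M(\cdot|z),P(\cdot|z))$. Let $q_h^\pi$ be the law of $z_h$ under $q_t^{P,\pi}$, and let $\bar q_h=\E_{\pi\sim p_t}q_h^\pi$. Coupling the two processes one step at a time gives
\[
v_t\le\sum_{h=0}^{H-2}J_h,\qquad\text{where }J_h=\E_{(M,\pi)\sim p_t}\inn{q_h^\pi,\Delta_M}.
\]
Let $q'$ be the law of $z_h$ under $q_t^{M,\pi}$. Write $q_h^\pi\otimes P$ for the joint law of $(z_h,x_{h+1})$, and similarly for other pairs. By the triangle inequality,
\[
\sqrt{\inn{q_h^\pi,\Delta_M^2}}\le\hel(q_h^\pi\otimes P,q_h^\pi\otimes M)\le\hel(q_h^\pi\otimes P,q'\otimes M)+\hel(q',q_h^\pi)\le2\hel\big(q_t^{P,\pi},q_t^{M,\pi}\big).
\]
Hence $\E_{M\sim p_t}\inn{\bar q_h,\Delta_M^2}\le4\rho_t$. It remains to show $J_h\le2\sqrt{\kappa\rho_t}+\epsilon$.

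\emph{The cases $\kappa=C|A|$ and $\kappa=C|A||U|$.} Let $m$ be the dominating measure of $P$ on $X_h$, with $m(x_0)=1$ for $h=0$. The law of $x_h$ is a mixture of next-state distributions, so its excess over $m$ is at most $\epsilon$. Define $r^\pi(z)=q_h^\pi(z)\min\{1,m(x)/q_h^\pi(x)\}$ for $z=(x,a,u)$. Then $r^\pi\le q_h^\pi$, and $r^\pi$ has mass at least $1-\epsilon$. We always have $r^\pi(z)\le m(x)$, and $r^\pi(z)\le m(x)\nu_t(u|x)$ if $\nu_t$ is Markov. In both cases $\sum_z\max_\pi r^\pi(z)\le\kappa$. By Cauchy--Schwarz,
\[
J_h-\epsilon\le\E\inn{r^\pi,\Delta_M}\le\sqrt{\sum_z\frac{\E_{\pi\sim p_t}r^\pi(z)^2}{\bar q_h(z)}}\ \sqrt{\E_{M\sim p_t}\inn{\bar q_h,\Delta_M^2}}\le2\sqrt{\kappa\rho_t}.
\]

\emph{The case $\kappa=k$.} Let $\Lambda=\sum_z\bar q_h(z)\varphi(z)\varphi(z)^\top$. Fix $M$, and fix $z$ in the support of $\bar q_h$. There is a set $E$ of states such that $\Delta_M(z)=\varphi(z)^\top\vartheta$, where $\vartheta=\sum_{x'\in E}(\mu_M(x')-\mu_P(x'))$. Every $z'$ in this layer satisfies $|\varphi(z')^\top\vartheta|\le\Delta_M(z')$. So
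\[
\Delta_M(z)\le\|\varphi(z)\|_{\Lambda^\dagger}\|\vartheta\|_\Lambda\le\|\varphi(z)\|_{\Lambda^\dagger}\sqrt{\inn{\bar q_h,\Delta_M^2}} .
\]
Since $\sum_z\bar q_h(z)\|\varphi(z)\|^2_{\Lambda^\dagger}\le k$, Cauchy--Schwarz gives $J_h\le2\sqrt{k\rho_t}$.
\end{proof}

The next lemma controls the estimator. Define $e_t(\omega)=2b_t(\omega)+2\rho_t/\beta$.

\begin{lemma}\label{lem:est}
Let $w\ge0$ have mass at most one and be fixed under $\E_t$. Then
\[
\E_t\exp\big(\beta\inn{w,\hatl_t-\ell_t-2e_t}\big)\le1,\qquad\quad\E_t\exp\big(\beta\inn{w,\ell_t-\hatl_t+\tfrac\beta2\hatl_t^{\,2}-4e_t}\big)\le1.
\]
\end{lemma}
\begin{proof}
We first show that for every $\omega$,
\begin{equation}\label{eq:moments}
|\E_t\hatl_t(\omega)-\ell_t(\omega)|\le e_t(\omega),\qquad\qquad\beta\,\E_t\hatl_t(\omega)^2\le e_t(\omega).
\end{equation}
If $\beta\sigma_t^2(\omega)>1$, then $\hatl_t(\omega)=0$ and $b_t(\omega)=1$, so both claims hold. Otherwise, write $\sigma=\sigma_t(\omega)$ and $f(\omega')=\phi(\omega)^\top\Sigma_t^\dagger\phi(\omega')\ell_t(\omega')$, and let $\bar f=\mathrm{clip}(f)$. Since $\phi(\omega)$ is in the range of $\Sigma_t$, we have $\inn{\widetilde q_t,f}=\ell_t(\omega)$ and $\inn{\widetilde q_t,f^2}\le\sigma^2$. Clipping changes the mean under $\widetilde q_t$ by at most $\beta\sigma^2$, because $|f-\bar f|\le\beta f^2$. By Lemma~\ref{lem:change},
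\[
|\inn{q_t-\widetilde q_t,\bar f}|\le2\sigma\sqrt{\rho_t}+\frac{\rho_t}\beta\le\beta\sigma^2+\frac{2\rho_t}\beta,\qquad\quad\inn{q_t,\bar f^2}\le2\sigma^2+\frac{2\rho_t}{\beta^2}.
\]
This proves Eq.~\eqref{eq:moments}.

Now let $y=\beta\hatl_t\in[-1,1]$. By convexity, $e^{\inn{w,G}}\le1+\inn{w,e^G-1}$ for any function $G$. For $G=y$ we have $e^G-1\le y+y^2$, whose expectation is at most $\beta(\ell_t+2e_t)$. For $G=-y+y^2/2$ we have $|G|\le\frac32|y|$, so $e^G-1\le-y+3y^2$, whose expectation is at most $\beta(-\ell_t+4e_t)$. Both claims now follow from $1+s\le e^s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\beta=1$, the trivial bound $\Reg\le T$ suffices. So assume $\beta=\sqrt{(D+\iota)/(dT)}<1$. We use four events, each of probability at least $1-\delta/4$.

\emph{The likelihood term.} Subtracting $c_t(P)$ from $c_t$ does not change the algorithm, so assume $c_t(P)=0$. Then $e^{-c_t(M)}$ is the square root of the likelihood ratio of $M$ to $P$ on $\omega_t$. Hence
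\[
\E_t\big[\E_{p_t}e^{-c_t}\big]=\E_{M\sim p_t}\E_{\pi\sim p_t}\sum_\omega\sqrt{q_t^{M,\pi}(\omega)q_t^{P,\pi}(\omega)}=1-\frac{\rho_t}2\le e^{-\rho_t/2}.
\]
The first event is $\sum_t\ln\E_{p_t}e^{-c_t}\le\iota-\frac12\sum_t\rho_t$. We also have $|\eta g_t|\le(1+4\beta)/5\le1$. So on this event Lemma~\ref{lem:general} gives, for all $\pi$,
\begin{equation}\label{eq:one}
-\sum_t\E_{(P,\pi)}g_t\le\frac{5D}\beta+\lambda(\ln|\calP|+\iota)-\frac\lambda2\sum_t\rho_t+\sum_t\E_{p_t}\big[-g_t+\eta g_t^2\big].
\end{equation}

\emph{The comparator.} For each $\xi$ with model $P$, let $Z(\xi)=\beta\sum_t\inn{w_t^\xi,\hatl_t-\ell_t-2e_t}$. By Lemma~\ref{lem:est}, $\E e^{Z(\xi)}\le1$. The second event is the conclusion of Lemma~\ref{lem:union} for $Z$. By Eq.~\eqref{eq:rep}, $\E_{(P,\pi)}\inn{w_t^\xi,\ell_t}\le V_t(\pi)$. So for all $\pi$,
\begin{equation}\label{eq:two}
\sum_t\E_{(P,\pi)}g_t\le\sum_tV_t(\pi)+\frac4\beta\sum_t\rho_t+\frac{D+\iota}\beta .
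\end{equation}

\emph{The learner.} Let $\bar w_t=\E_{p_t}w_t^\xi$. Since $w_t^\xi$ has mass at most one and $b_t\le1$, we have $g_t(\xi)^2\le\inn{w_t^\xi,2\hatl_t^{\,2}+32b_t}$. Therefore
\[
\E_{p_t}\big[-g_t+\eta g_t^2\big]\le\inn{\bar w_t,-\hatl_t+\tfrac\beta2\hatl_t^{\,2}+11b_t}.
\]
The second inequality of Lemma~\ref{lem:est}, with $w=\bar w_t$, gives a third event on which
\begin{equation}\label{eq:three}
\sum_t\E_{p_t}\big[-g_t+\eta g_t^2\big]\le\sum_t\inn{\bar w_t,-\ell_t+19b_t}+\frac8\beta\sum_t\rho_t+\frac\iota\beta .
\end{equation}
The fourth event, from Azuma's inequality, is $\sum_tV_t(\pi_t)\le\sum_t\inn{q_t,\ell_t}+\sqrt{T\iota}$.

\emph{Combining the bounds.} Adding Eqs.~\eqref{eq:one}--\eqref{eq:three} gives
\[
\sum_t\big(\inn{\bar w_t,\ell_t}-V_t(\pi)\big)\le\frac{6D+2\iota}\beta+\lambda(\ln|\calP|+\iota)+19\sum_t\inn{\bar w_t,b_t}+\Big(\frac{12}\beta-\frac\lambda2\Big)\sum_t\rho_t .
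\]
Let $\widehat q_t=\E_{(M,\pi)\sim p_t}q_t^{M,\pi}$, so that $\TV(\widehat q_t,q_t)\le v_t$. By Eq.~\eqref{eq:rep}, $\bar w_t\le\widehat q_t$, and $\bar w_t$ has mass at least $1-H\epsilon-\frac1T$. Together with Lemma~\ref{lem:change} and $\inn{\widetilde q_t,\sigma_t^2}\le d$, this gives
\[
\inn{q_t,\ell_t}\le\inn{\bar w_t,\ell_t}+v_t+H\epsilon+\tfrac1T,\qquad\quad\inn{\bar w_t,b_t}\le\inn{q_t,b_t}+v_t\le2\beta d+2\rho_t+v_t .
\]
Substitute these, and use $38\le38/\beta$ and $\lambda/2=50/\beta+\lambda_0$. We obtain
\[
\Reg\le\frac{6D+2\iota}\beta+38\beta dT+\lambda(\ln|\calP|+\iota)+\epsilon HT+1+\sqrt{T\iota}+\sum_t\big(20v_t-\lambda_0\rho_t\big).
\]
If $\kappa=0$, the last sum is zero. Otherwise Lemma~\ref{lem:decouple} bounds each of its terms by $400H^2\kappa/\lambda_0+20H\epsilon$. The choices of $\beta$ and $\lambda_0$ complete the proof.
\end{proof}

For the lower bounds we adapt the argument of \citet{auer2002}. A \emph{block} is a run of $n$ episodes in which the learner reaches a designated set of states in one layer with probability $r$, whatever her policy. In that set, action $j\in[d]$ has loss $\theta_t(j)$. If the set is not reached, the loss is zero. The $\theta_t(j)$ are independent Bernoulli variables of mean $\frac12$, except for one uniformly random hidden action, which has mean $\frac12-\Delta$. We take $\Delta=\min\big\{\frac14,\sqrt{d/(32rn)}\big\}$.

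\begin{lemma}\label{lem:block}
In a block, the expected regret against always playing the hidden action is at least $\frac1{23}\min\{rn,\sqrt{drn}\}$.
\end{lemma}
\begin{proof}
Let $\E_j$ refer to hidden action $j$, and $\E_0$ to the case where all means are $\frac12$. Let $n_j$ count the observations of action $j$, so that $\sum_j\E_0n_j=rn$. The KL divergence from the law of the observations under $\E_0$ to their law under $\E_j$ is at most $4\Delta^2\E_0n_j$. Let $f_t(j)$ be the probability that $\pi_t$ plays $j$, given that the set is reached. By the inequalities of Pinsker and Jensen,
\[
\frac1d\sum_j\E_jf_t(j)\le\frac1d+\Delta\sqrt{2rn/d}\le\frac34 .
\]
So the regret is at least $\Delta rn/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
(a) Let $\epsilon$ attain the minimum in $\Band_{d,T}$. If $\epsilon>\frac12$, then $\Reg\le T\le2\Band_{d,T}(\calD)$. Otherwise $C_\epsilon(\calD)\ge\frac12$, and we apply Theorem~\ref{thm:main} with $C=2C_\epsilon(\calD)$, $\kappa=0$ and $\delta=1/T$.

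(b) As the value of a linear program, $C_\epsilon=C_\epsilon(\calD)$ is continuous in $\epsilon$. Since $C_0\ge1$ and $C_1=0$, some $\epsilon\in(0,1)$ satisfies $C_\epsilon=\epsilon^2T/d$. For this $\epsilon$ we have $\Band_{d,T}(\calD)\le2\epsilon T$.

For $\calD'\subseteq\calD$, let $m_{\calD'}(x)=\max_{p\in\calD'}p(x)$. Choose $\calD'$ to maximize $\|m_{\calD'}\|_1-\epsilon|\calD'|$. It is nonempty because $\epsilon<1$. Partition $S$ into sets $S_p$, $p\in\calD'$, such that $p=m_{\calD'}$ on $S_p$, and let $r_p=p(S_p)$.

Adding any distribution to $\calD'$ raises $\|m_{\calD'}\|_1$ by at most $\epsilon$. So $m_{\calD'}$ is feasible in the definition of $C_\epsilon$, and $\sum_pr_p\ge C_\epsilon$. Removing $p$ lowers $\|m_{\calD'}\|_1$ by at least $\epsilon$ and by at most $r_p$. So $r_p\ge\epsilon$.

Let $U=\calD'$ and $A=[d]$, and draw $x_1$ from $u_0$. Let $\phi(\omega)$ be the $a_1$-th basis vector if $x_1\in S_{u_0}$, and zero otherwise. For each $p$, the adversary plays $p$ in an independent block of $n_p\le dr_p/\epsilon^2$ episodes, with designated set $S_p$. Each number $dr_p/\epsilon^2$ is at least one, and their sum is at least $T$. So we can choose integers $n_p$ with $T/2\le\sum_pn_p\le T$. The remaining episodes have zero loss.

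The sets $S_p$ are disjoint, so one Markov policy plays the hidden action of every block. Also $\min\{r_pn_p,\sqrt{dr_pn_p}\}\ge\epsilon n_p$. By Lemma~\ref{lem:block}, $\E[\Reg]\ge\epsilon T/46\ge\Band_{d,T}(\calD)/92$.

(c) Let $X_h=[C]$ for $h\ge1$, and let $U=\{1,\dots,H-1\}\times[C]$. The action $u=(h,i)$ moves the process to state $i$ of the next layer. If $u_0=(h,i)$, let $\phi(\omega)$ be the $a_h$-th basis vector. For each $(h,i)$, the adversary plays this action throughout an independent block of $n=\lfloor T/|U|\rfloor\ge d$ episodes. The designated set is state $i$ of layer $h$, so $r=1$. By Lemma~\ref{lem:block}, $\E[\Reg]\ge|U|\sqrt{dn}/23=\Omega(\sqrt{dCHT})$.
\end{proof}

\section{Details Omitted in Section~\ref{sec:limits}}\label{app:limits}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
Let $j=\lfloor1/\alpha\rfloor+1$, let $k$ be large, and let $H$ be a prime in $[2k^j,4k^j]$. Let $\F$ be the field with $H$ elements. Take $A=\F$, $U=\F^k$, and $X_h=\F^k\times\F$ for $h\ge1$. The state $x_1$ is $(y_1,0)$ with $y_1$ uniform. From $x_h=(y_h,c_h)$ with $1\le h\le H-2$, the process moves to
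\[
y_{h+1}=u_h+\tfrac{h+1}h(y_h-u_h),\qquad c_{h+1}=c_h+a_h .
\]
In each episode the adversary plays one action $u$ throughout. Then $y_h=u+hv$, where $v=y_1-u$ is uniform. So $y_h$ is uniform under every policy, which proves (a).

Define the output of a trajectory as $o(\omega)=-(c_{H-1}+a_{H-1})$. Let $f$ be a polynomial on $\F^k$ of total degree at most $H-2$, and let $\pi_f(y,c)=f(y)$. Since $\sum_{h\in\F}h^i=0$ for $0\le i\le H-2$, we have $\sum_{h\in\F}f(u+hv)=0$. Hence $\pi_f$ always outputs $f(u)$.

Let $g=\lceil(H-1)/k\rceil$, $G=\{0,\dots,g-1\}^k$ and $K=|G|$. By interpolation, every function on $G$ extends to a polynomial of total degree at most $k(g-1)\le H-2$. So a Markov policy can produce any prescribed outputs on $G$.

The adversary cycles through $u\in G$. The loss is $(1-s_t\chi(o(\omega)))/2$, where $\chi(0)=1$, $\chi=-1$ elsewhere, and the $s_t$ are independent uniform signs. Every learner has expected total loss $T/2$. The best policy chooses the better sign for each $u$ separately, so
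\[
\E[\Reg]\ge\frac12\sum_{u\in G}\E\Big|\sum_{t:\ u\text{ is played in episode }t}s_t\Big| .
\]
If $T\le K$, the right side equals $T/2$. Otherwise each $u$ is played at least $T/(2K)$ times, and Khintchine's inequality gives at least $\sqrt{KT/24}$.

Finally, $K\ge k^{(j-1)k}$ and $2^k\le|X|\le(4k^j)^{k+2}$. So for large $k$ we have $K\ge|X|^{1-\alpha}$ and $H\le4(\log_2|X|)^j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:model}]
Let $A=U=\{\pm1\}$, $X_1=[n]\times\{\pm1\}$ and $\Delta=\sqrt{n/(8T)}<\frac12$. For $s\in\{\pm1\}^n$, define
\[
P_s\big((i,j)\,\big|\,x_0,a,u\big)=\frac{1+\Delta\,u\,s_i\,j}{2n}.
\]
This is linear in the features $(1,u)$. The loss is $(1-a_1u_1)/2$. In each episode the adversary draws a fresh uniform sign and plays it in both layers. Averaged over this sign, the loss of a policy $\pi$ is
\[
\frac12-\frac\Delta{4n}\sum_{i,j}\pi(i,j)\,s_i\,j .
\]
The policy $\pi(i,j)=s_ij$ has loss $(1-\Delta)/2$.

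Let $s$ be uniform. An episode carries information about $s_i$ only if the first coordinate of $x_1$ is $i$, which has probability $1/n$. So flipping $s_i$ changes the law of the observations by a KL divergence of at most $\frac Tn\Delta\ln\frac{1+\Delta}{1-\Delta}\le4\Delta^2T/n=\frac12$. By Pinsker's inequality, $\E[\pi_t(i,j)s_ij]\le\frac12$ for all $t,i,j$. Therefore $\E[\Reg]\ge\Delta T/4\ge\sqrt{nT}/12$ on average over $s$, and hence for some $s$.
\end{proof}

\end{document}
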